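# A SHORT PROOF OF THE OPTIMAL POLICY THEOREM FOR THE HORSE RACE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferguson and Gilstein found an explicit optimal policy for betting on $m$ mutually exclusive outcomes in a family of models, indexed by $0\le\alpha\le1$, that joins Murphy's model to Kelly's. Their theorem covers the log utility and the power utilities with exponent $\gamma<1$. A short, self-contained proof is given for this whole range of parameters. The outcomes to be backed are identified by clearing denominators in two extremal ratios, and one tangent line inequality then settles both cases of the theorem. The same inequality yields their theorem for exponential utility with unlimited borrowing.

## 1. Introduction.

In [4], Ferguson and Gilstein solved the following problem. A race has $m\ge2$ possible winners. Outcome $i$ has probability $p_i>0$, where $\sum_1^m p_i=1$, and pays $z_i>0$ per unit staked on it. An investor who knows these numbers seeks the stakes that make the expected utility of his final wealth largest. Their main result, Theorem 1 below, concerns the utilities

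$$U_\gamma(x)=\begin{cases}(x^\gamma-1)/\gamma&\text{for }\gamma<1,\ \gamma\ne0,\\ \log x&\text{for }\gamma=0,\end{cases}\tag{1}$$

on $x\ge0$, with $U_\gamma(0)=-\infty$ when $\gamma\le0$. A parameter $\alpha$ gives the fraction of each stake that is forfeited. It is $1$ in the model of Kelly [6] and $0$ in that of Murphy [9]. A companion result, Theorem 2, allows borrowing and concerns the utilities

$$W_\theta(x)=1-e^{-\theta x},\qquad\theta>0.\tag{2}$$

The proof in [4] is the only earlier one we know of the full Theorem 1. It shows by difference identities that two sequences of ratios are unimodal, compares their turning points, and then verifies the Karush-Kuhn-Tucker conditions by a separate calculation in each of two cases. The closest later work treats $\alpha=1$. For $\sum_1^m z_i^{-1}>1$, Bleuler, Lapidoth and Pfister [1, Theorem 10] and Long [8, Proposition 3.1] derive the power utility policy from those same conditions. For log utility, Long [7] avoids multipliers by optimizing over each fixed set of outcomes and then comparing the sets by a greedy argument.

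The proof given here needs no unimodality, no comparison of turning points and no comparison of sets of outcomes. Each extremal ratio becomes a largest partial sum of a sequence that changes sign at most once, and this shows directly which outcomes are backed. A single inequality then bounds the gain from any change of policy by a product of two factors. In the first case of the theorem one factor vanishes. In the second, one factor is nonnegative and the other is nonpositive.

The theorems are those of [4], and the tools are standard. Replacing an extremal ratio by an extremal difference is the basic device of fractional programming, found in Jagannathan [5] and Dinkelbach [3]. The tangent line argument is the usual reason that first order conditions suffice in a concave problem. Writing the optimal wealth as a maximum with a common floor is the familiar water-filling description; see Cover and Thomas [2, Chapter 6] and especially Long [7]. Our contribution is the way these are combined, and no result from these sources is assumed.

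Section 2 states the two theorems, Section 3 illustrates the quantities used in the argument, and Section 4 contains the proofs.

## 2. Optimal Investment Strategies.

Write $a_i=p_iz_i$ for the expected payoff of a unit stake on outcome $i$. Throughout, the outcomes are labeled so that

$$a_1\ge a_2\ge\cdots\ge a_m.\tag{3}$$

### 2.1 The Utility Functions, $U_\gamma$.

A policy $\boldsymbol c=(c_0,c_1,\ldots,c_m)$ keeps the fraction $c_0$ of the fortune in reserve and stakes the fraction $c_i$ on outcome $i$, so that

$$c_i\ge0\quad\text{for }i=0,\ldots,m,\qquad\sum_0^m c_i=1.\tag{4}$$

If $i$ wins, each unit of fortune becomes

$$V_i=1-\alpha+\alpha c_0+c_iz_i=1-\alpha\sum_1^m c_j+c_iz_i.\tag{5}$$

The objective is $\Phi_\gamma(\boldsymbol c)=\sum_1^m p_iU_\gamma(V_i)$. Put $\beta=1/(1-\gamma)>0$, and for $j=0,\ldots,m$ define

$$Q_j=\begin{cases}\dfrac{\alpha(1-\sum_1^jp_i)}{1-\alpha\sum_1^jz_i^{-1}}&\text{if }\alpha\sum_1^jz_i^{-1}<1,\\[2mm] +\infty&\text{otherwise,}\end{cases}\qquad\qquad R_j=\frac{\sum_1^ja_i^\beta/z_i}{1+(1-\alpha)\sum_1^jz_i^{-1}}.\tag{6}$$

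The term $a_i^\beta/z_i$ appears in [4] in the equivalent form $(p_iz_i^\gamma)^{1/(1-\gamma)}$. Let $k$ be the first index at which $Q_j$ is least, let $k'$ be the first at which $R_j$ is greatest, and abbreviate

$$Q=Q_k,\qquad R=R_{k'}.$$

Then $0\le Q\le Q_0=\alpha$ and $R\ge R_1>0$.

**Theorem 1** (Ferguson and Gilstein). *For every $0\le\alpha\le1$ and $\gamma<1$, the following policy $\boldsymbol c^*$ maximizes $\Phi_\gamma$ over the set (4).*

*A. Suppose $((1-\alpha)R_k)^{1-\gamma}<Q$. Then $\alpha>0$, and with $T=\sum_1^k[(a_i/Q)^\beta-1]/z_i$,*

$$c_i^*=\begin{cases}1-T/(1+\alpha T)&\text{for }i=0,\\[1mm] \dfrac{(a_i/Q)^\beta-1}{(1+\alpha T)z_i}&\text{for }1\le i\le k,\\[2mm] 0&\text{for }i>k.\end{cases}$$

*B. Suppose $((1-\alpha)R_k)^{1-\gamma}\ge Q$. Then*

$$c_i^*=\begin{cases}\dfrac{a_i^\beta-(1-\alpha)R}{Rz_i}&\text{for }1\le i\le k',\\[2mm] 0&\text{for }i=0\text{ and for }i>k'.\end{cases}$$

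### 2.2 The Utility Functions, $W_\theta$.

Here the stakes $b_1,\ldots,b_m\ge0$ are amounts of money, with no bound on their sum. Cash and debt both grow by a factor $r>0$, so an initial fortune $X_0$ becomes $V_i=rX_0-r\sum_1^mb_j+b_iz_i$ if $i$ wins. The expected utility is $1-e^{-\theta rX_0}\Phi(\boldsymbol b)$, where

$$\Phi(\boldsymbol b)=e^{\theta r\sum_1^mb_j}\sum_1^mp_ie^{-\theta b_iz_i}.$$

The investor therefore wants $\Phi$ small.

**Theorem 2** (Ferguson and Gilstein). *Let $\theta>0$ and $r>0$. When $r\sum_1^mz_i^{-1}<1$, the stakes $b_i=N/z_i$ give $\Phi(\boldsymbol b)\to0$ as $N\to\infty$. When $r\sum_1^mz_i^{-1}\ge1$, let $k$ now denote the last $j\in\{1,\ldots,m\}$ satisfying*

$$a_j\Big(1-r\sum_1^jz_i^{-1}\Big)>r\Big(1-\sum_1^jp_i\Big),\tag{7}$$

*or $0$ if there is none. Then $k<m$, and the minimum of $\Phi$ over $\boldsymbol b\ge0$ is attained at*

$$b_j^*=\frac1{\theta z_j}\log\frac{a_j(1-r\sum_1^kz_i^{-1})}{r(1-\sum_1^kp_i)}\quad\text{for }j\le k,\qquad b_j^*=0\quad\text{for }j>k.$$

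## 3. Examples.

As the proofs will show, each of these optimal policies has a cutoff $t\ge0$ and backs just the outcomes with $a_i>t$. Its optimality is read from the nonincreasing function

$$G(t)=\alpha\sum_1^m\frac{p_i}{\max(a_i,t)},\qquad t\ge0,\tag{8}$$

with $r$ in place of $\alpha$ for Theorem 2. One may think of $G(t)$ as the ratio of the marginal cost of a stake to its marginal benefit. In case A the cutoff is $Q$, and cost and benefit balance. In case B the cutoff is $((1-\alpha)R)^{1-\gamma}$, and the fortune is used up while the cost is still at most the benefit.

Table 1 shows this for log utility, with probabilities $(0.7,0.2,0.1)$ and odds $(5,2,1)$, so that $(a_1,a_2,a_3)=(3.5,0.4,0.1)$.

**Table 1. Cutoffs and Optimal Policies for $\gamma=0$**

| $\alpha$ | $k$ | $k'$ | Case | $t$ | $G(t)$ | $c_0^*$ | $c_1^*$ | $c_2^*$ | $c_3^*$ |
|---|---|---|---|---|---|---|---|---|---|
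| 0 | 0 | 1 | B | 7/12 | 0 | 0 | 1 | 0 | 0 |
| 0.6 | 2 | 2 | B | 9/32 | 19/30 | 0 | 206/225 | 19/225 | 0 |
| 1 | 2 | 3 | A | 1/3 | 1 | 1/3 | 19/30 | 1/30 | 0 |

All three orderings of $k$ and $k'$ occur in the table. The proof never needs to know which one holds.

## 4. Proofs of Theorems 1 and 2.

In both models the returns have the form $V_i=x-\alpha\sum_1^mc_j+c_iz_i$, with constants $x$ and $\alpha\ge0$ and stakes $c_1,\ldots,c_m\ge0$. We begin with an inequality for any such model. Stars mark the returns of the stakes $\boldsymbol c^*$.

**Lemma.** *Let $u$ be concave and let $\boldsymbol c^*\ge0$. Suppose there are $t\ge0$ and $K>0$ such that, for $i=1,\ldots,m$,*

$$u'(V_i^*)=\frac K{\max(a_i,t)},\qquad\text{and}\qquad c_i^*=0\ \text{ if }a_i<t.$$

*Then for all $\boldsymbol c\ge0$ whose returns lie in the domain of $u$,*

$$\sum_1^mp_i\big[u(V_i)-u(V_i^*)\big]\le K\,\big(1-G(t)\big)\sum_1^m(c_i-c_i^*).\tag{9}$$

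**Proof.** Put $d_i=c_i-c_i^*$, so that $V_i-V_i^*=z_id_i-\alpha\sum_1^md_j$. By concavity, $u(V_i)-u(V_i^*)\le u'(V_i^*)(V_i-V_i^*)$, and this remains true if $u(V_i)=-\infty$. Hence the left side of (9) is at most

$$K\sum_1^m\frac{a_i\,d_i}{\max(a_i,t)}-KG(t)\sum_1^md_i.$$

The $i$th term of the first sum equals $d_i$ if $a_i\ge t$. If $a_i<t$, it is at most $d_i$, because then $d_i=c_i\ge0$. $\square$

We say that an index $j$ *splits at $t$* if $a_i\ge t$ for all $i\le j$ and $a_i\le t$ for all $i>j$.

### 4.1 Proof of Theorem 1.

Put $\tau=((1-\alpha)R)^{1-\gamma}$, so that $\tau^\beta=(1-\alpha)R$. Clearing denominators in $Q\le Q_j$ and $R_j\le R$ gives, for $j=0,\ldots,m$,

$$\alpha\sum_1^j\frac{a_i-Q}{z_i}\le\alpha-Q,\qquad\text{with equality at }j=k,\tag{10}$$

$$\sum_1^j\frac{a_i^\beta-\tau^\beta}{z_i}\le R,\qquad\text{with equality at }j=k'.\tag{11}$$

Inequality (10) says that $Q(1-\alpha\sum_1^jz_i^{-1})\le\alpha(1-\sum_1^jp_i)$, so it also holds when $Q_j=+\infty$, the left side then being nonpositive.

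By (3), the positive terms in each sum come first. A largest partial sum therefore contains every positive term and no negative one. Thus **$k'$ splits at $\tau$, and if $\alpha>0$, $k$ splits at $Q$.**

If $Q>0$, then $\alpha\ge Q>0$, so the splitting and (6) give

$$G(Q)=\alpha\sum_1^kz_i^{-1}+\frac\alpha Q\Big(1-\sum_1^kp_i\Big)=1.\tag{12}$$

If $Q=0$, then by (6) either $\alpha=0$ or $k=m$, and in both events $G(0)=\alpha\sum_1^mz_i^{-1}<1$. So $G(Q)\le1$ always.

*Part A.* The hypothesis forces $Q>0$, and hence $\alpha>0$. Since $k$ splits at $Q$, the terms of $T$ are nonnegative. So are $c_1^*,\ldots,c_m^*$, whose sum is $T/(1+\alpha T)=1-c_0^*$. Clearing the denominator in the hypothesis $(1-\alpha)R_k/Q^\beta<1$ turns it into $(1-\alpha)T<1$, that is, $c_0^*>0$. Thus $\boldsymbol c^*$ satisfies (4). As $1-\alpha+\alpha c_0^*=1/(1+\alpha T)$, its returns (5) are

$$V_i^*=\frac{\max(a_i,Q)^\beta}{Q^\beta(1+\alpha T)}>0.$$

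Because $U_\gamma'(v)=v^{-1/\beta}$, the Lemma applies with $t=Q$. By (12), the right side of (9) is zero.

*Part B.* Since $R\ge R_k$, the hypothesis gives $\tau\ge Q$, and so $G(\tau)\le G(Q)\le1$. The stakes $c_1^*,\ldots,c_{k'}^*$ are the first $k'$ terms of (11) divided by $R$. They are therefore nonnegative with sum $1$, and $\boldsymbol c^*$ satisfies (4). As $1-\alpha=\tau^\beta/R$, its returns are

$$V_i^*=\frac{\max(a_i,\tau)^\beta}R>0.$$

The Lemma applies with $t=\tau$. For any $\boldsymbol c$ satisfying (4), the right side of (9) is $-K(1-G(\tau))c_0\le0$. $\square$

### 4.2 Proof of Theorem 2.

The stakes $b_i=N/z_i$ give $\Phi(\boldsymbol b)=\exp\{-N\theta(1-r\sum_1^mz_i^{-1})\}$, which proves the first assertion.

Now let $r\sum_1^mz_i^{-1}\ge1$. Then (7) fails at $j=m$, so $k<m$. Set

$$t=\frac{r(1-\sum_1^kp_i)}{1-r\sum_1^kz_i^{-1}}.$$

If $k=0$, then $t=r>0$. If $k>0$, then (7) at $j=k$ shows that the denominator is positive and that $a_k>t>0$. At $j=k+1$, inequality (7) fails, and adding $rp_{k+1}$ to both sides shows that $a_{k+1}\le t$. So $k$ splits at $t$. Taking $\alpha=r$ in (8), we obtain $G(t)=1$ as in (12).

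With $w=rX_0-r\sum_1^mb_j^*$, the returns of $\boldsymbol b^*\ge0$ satisfy

$$V_i^*=w+\frac1\theta\log\frac{\max(a_i,t)}t,\qquad W_\theta'(V_i^*)=\frac{\theta te^{-\theta w}}{\max(a_i,t)}.$$

The Lemma applies with $u=W_\theta$, and the right side of (9) is zero. Hence $\boldsymbol b^*$ maximizes the expected utility, and so minimizes $\Phi$. $\square$
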